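# An Exact Minimum Norm Principle for Matrix Factorization with Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit bias of gradient flow is studied for matrix factorizations whose factor is normalized and multiplied by a trainable gain. The dynamics is written as a flow on a compact Riemannian manifold, coupled to the gain. Weight decay on the normalized weights favors no matrix over another and only sets the speed of this flow. For a large enough, but finite, decay rate, the flow is shown to approach the interpolants of exactly minimal nuclear norm, with high probability and for arbitrary measurements. Other normalizations give the weighted trace norm and the max-norm. An explicit example shows that the conclusion fails when the decay is weak or absent, even as the initial weights tend to zero.

## 1 Introduction

Matrix factorization is a basic test case for implicit regularization. Gunasekar et al. [1] conjectured that gradient flow on $X=UU^T$, started near zero, finds the interpolant of minimum nuclear norm. They proved this for commuting measurements, and approximate recovery is known under restricted isometry [2, 3]. In general the conjecture is false [4].

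Normalization is a natural candidate for a repair. It brings linear regression close to the minimum $\ell_2$ solution [5], and diagonal linear networks close to the minimum $\ell_1$ solution [6]. Both results rest on invariants tied to the linear or diagonal structure. To our knowledge, it has remained open whether a normalized factorization minimizes the nuclear norm for general measurements.

We answer this question with the point of view of Ma and Ying [7]. They showed that training with batch normalization is a gradient flow on a data-dependent ellipsoid with a special metric, and that the norm of a neuron sets its speed. In our setting the manifold determines which norm is minimized, and the metric does not affect the answer. What decides whether the minimum is reached is the growth of the speed in time.

The paper has three main results.

1. With strong enough weight decay on the normalized weights, the loss tends to zero and the norm tends to its exact minimum over interpolants. No commutativity, isometry, genericity or uniqueness is assumed.
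2. The trajectory follows the whole regularization path. The norm is the nuclear norm for weight normalization, a weighted trace norm for batch normalization, and the max-norm for row normalization.
3. Small initialization cannot replace the decay. We prove this on a $3\times3$ example with two measurements.

## 2 The normalized factorization as a flow on a manifold

### 2.1 Preliminaries

Let $A_1,\dots,A_n$ be symmetric $d\times d$ matrices, and put
$$\mathcal AX=(\langle A_i,X\rangle)_{i\le n},\qquad \ell(X)=\tfrac12|\mathcal AX-y|^2 .$$
The parameters are a gain $a\in\mathbb R$ and weights $B\in\mathbb R^{d\times m}$. The model is $X=a^2UU^T$, where $U$ is obtained from $B$ in one of three ways. Each comes with a norm $N$ on positive semidefinite matrices.

- **Batch normalization (BN).** Fix $\Sigma\succ0$. Each column $b_k$ of $B$ is divided by $(m\,b_k^T\Sigma b_k)^{1/2}$, and $N(X)=\operatorname{tr}(\Sigma X)$.
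- **Weight normalization (WN).** $U=B/\|B\|_F$, and $N(X)=\operatorname{tr}X$ is the nuclear norm.
- **Row normalization (RN).** Each row of $B$ is divided by its Euclidean norm, and $N(X)=\max_iX_{ii}$.

For $A_i=x_ix_i^T$, the BN model is the two-layer network of [7] with quadratic activation and a shared output weight.

**Assumption 1.** We have $m>d\ge2$ and $y\ne0$, and $\mathcal AX=y$ for some $X\succeq0$. For RN, every $A_i$ has zero diagonal.

This assumption holds throughout. The target is the convex problem
$$\gamma^*=\min\{N(X):X\succeq0,\ \mathcal AX=y\}>0. \tag{1}$$

Let $\Omega$ be the compact manifold of normalized matrices $U$. For $U\in\Omega$, the matrix $Z=UU^T$ lies in a compact convex set $\mathcal C$. This set is $\{Z\succeq0:N(Z)=1\}$ for BN and WN, and $\{Z\succeq0:Z_{ii}=1\text{ for all }i\}$ for RN. For $0\le\gamma\le\gamma^*$, define
$$v(\gamma)=\min_{Z\in\mathcal C}\ell(\gamma Z)=\min\{\ell(X):X\succeq0,\ N(X)\le\gamma\}. \tag{2}$$
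The two minima agree. For BN and WN, move $X$ toward a solution of (1) until $N(X)=\gamma$. For RN, raise the diagonal of $X$. Neither operation increases the loss. In particular, $v>0$ on $[0,\gamma^*)$, and $y=\gamma^*\mathcal AZ^*$ for some $Z^*\in\mathcal C$.

With $L(a,B)=\ell(a^2UU^T)$, we study the gradient flow
$$\dot a=-\partial_aL,\qquad \dot B=-\nabla_BL-\lambda B,\qquad B(0)=\varepsilon B_0, \tag{3}$$
where $\lambda\ge0$ and $0<\varepsilon\le1$. The gain is not decayed.

### 2.2 The flow and its landscape

Write $\gamma=a^2=N(X)$ and $V(\gamma,U)=\ell(\gamma UU^T)$. The first proposition is the reduction of [7], combined with the known effect of decay on scale-invariant weights [8].

**Proposition 1.** *There is a smooth Riemannian metric on $\Omega$, depending only on the Euclidean norms of the normalized blocks of $B_0$, in which (3) becomes*
$$\dot\gamma=-4\gamma\,\partial_\gamma V,\qquad \dot U=-R(t)\operatorname{grad}V,\qquad R(t)=\varepsilon^{-2}e^{2\lambda t}. \tag{4}$$

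*Proof.* The blocks $B_j$ are the columns, the whole matrix, or the rows. Let $\rho_j$ be their norms in $B_0$. The loss is invariant under positive rescaling of each block. Hence $\nabla_{B_j}L$ is orthogonal to $B_j$ and homogeneous of degree $-1$ in it. It follows that $|B_j(t)|=\varepsilon\rho_je^{-\lambda t}$, and that $B_j/|B_j|$ follows the spherical gradient flow at speed $R(t)/\rho_j^2$. Give the $j$-th sphere $\rho_j^2$ times its round metric, and transport the product metric to $\Omega$ by the normalization map. The equation for $\gamma$ is the chain rule. ∎

Put $g=|\operatorname{grad}V|$. Along (4),
$$\dot V=-4\gamma(\partial_\gamma V)^2-Rg^2\le0. \tag{5}$$
Thus $\int\dot a^2\,dt\le V(0)$, and the flow exists for all time. Also, $\gamma$ stays positive if it starts positive.

Next we show that, at fixed gain, every non-optimal critical point is a strict saddle. For WN and RN this is the rank-deficiency argument of [9]. For BN we add an exchange of the kind used for frame potentials [10].

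**Proposition 2.** *Let $0<\gamma\le\gamma^*$. If $U$ is a critical point of $V(\gamma,\cdot)$ with positive semidefinite Hessian, then $V(\gamma,U)=v(\gamma)$. In particular, $\min_\Omega V(\gamma,\cdot)=v(\gamma)$.*

*Proof.* Let $r=y-\gamma\mathcal AZ$ and $H=\sum_ir_iA_i$. By convexity, it suffices to show that $Z$ maximizes $\langle H,\cdot\rangle$ over $\mathcal C$.

For WN and RN, the first-order condition is $(\Lambda-H)U=0$, where $\Lambda$ is a multiple of the identity or a diagonal matrix, respectively. Since $m>d$, there is a unit vector $c$ with $Uc=0$. For any $p$, the direction $pc^T$ is tangent to $\Omega$ and leaves $Z$ unchanged to first order. The second-order condition therefore gives $p^T(\Lambda-H)p\ge0$. For every $Z'\in\mathcal C$ we obtain
$$\langle H,Z'\rangle\le\langle\Lambda,Z'\rangle=\langle\Lambda,Z\rangle=\langle H,Z\rangle .$$

For BN, a linear change of coordinates reduces to $\Sigma=I$. Then $Z=\frac1m\sum_ku_ku_k^T$ with unit vectors $u_k$, and the first-order condition is $Hu_k=\beta_ku_k$. Whenever $\xi_k\perp u_k$ and $\sum_k(\xi_ku_k^T+u_k\xi_k^T)=0$, the second-order condition gives
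$$\sum_k\big(\beta_k|\xi_k|^2-\xi_k^TH\xi_k\big)\ge0. \tag{6}$$
Let $\bar\beta$ be the top eigenvalue of $H$, let $E$ be its eigenspace, and let $T=\{k:\beta_k=\bar\beta\}$.

The vectors $u_k$ with $k\notin T$ lie in $E^\perp$. They are linearly independent: given a relation $\sum_{k\notin T}c_ku_k=0$, the choice $\xi_k=c_kp$ with $0\ne p\in E$ would violate (6). Hence $|T|\ge m-d+\dim E>\dim E$. Comparing trace and rank, $\sum_{k\in T}u_ku_k^T$ has an eigenvalue $\mu>1$, with a unit eigenvector $p\in E$. The numbers $c_k=u_k^Tp/\mu$ satisfy
$$\sum_{k\in T}c_ku_k=p,\qquad \sum_{k\in T}c_k^2=1/\mu .$$
Suppose some $j\notin T$ exists. Take $\xi_j=p$, $\xi_k=-c_ku_j$ for $k\in T$, and all other $\xi_k=0$. This choice is admissible, and the left side of (6) equals $(\beta_j-\bar\beta)(1-1/\mu)<0$. So every $k$ is in $T$, and $\langle H,Z\rangle=\bar\beta=\max_{\mathcal C}\langle H,\cdot\rangle$. ∎

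Define the optimality gap $D=V-v(\gamma)$ and the slack $s=\gamma^*-\gamma$. Below, $C$ and $c$ are positive constants that do not depend on $\lambda$, $\varepsilon$ or $t$. The gain increases whenever the gap is small.

**Proposition 3.** *On $(0,\gamma^*)\times\Omega$, we have $v\le Cs^2$ and*
$$\frac{8\gamma v}{s}-C\sqrt D\ \le\ \dot\gamma\ \le\ C\sqrt V .$$

*Proof.* Testing (2) with $Z^*$ gives $v\le Cs^2$. Equation (4) reads $\dot\gamma=4\langle r,y-r\rangle$, which gives the upper bound.

Let $r_\gamma$ be the optimal residual, so that $y-r_\gamma$ is the projection of $y$ onto $\gamma\mathcal A\mathcal C$. The projection inequality gives $|r-r_\gamma|^2\le2D$. Put $Q=\langle r_\gamma,y-r_\gamma\rangle$. The same inequality, applied to the point $\gamma\mathcal AZ^*=(\gamma/\gamma^*)y$, gives $(\gamma/\gamma^*)(Q+2v)\le Q$. Thus $Q\ge2\gamma v/s$. The lower bound follows because $\langle r,y-r\rangle$ is Lipschitz on bounded sets. ∎

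## 3 Convergence to the minimum norm interpolant

We want to keep $D$ small while $\gamma$ increases. The obstacle is that a minimizer can turn into a saddle as $\gamma$ moves. By then, the earlier contraction may have placed the trajectory exponentially close to the stable set of that saddle. The saddles may also form continua, along which the unstable directions change. We first bound how far the trajectory can wander, and then show that it escapes.

### 3.1 The length of trajectories

We use the following standard facts about semialgebraic sets [11].

- They are closed under first-order definitions and admit semialgebraic selections.
- A smooth semialgebraic function has finitely many critical values.
- A semialgebraic function of one variable is analytic and monotone on the intervals of a finite partition. In a semialgebraic family, the size of the partition is bounded.
- The boundary of a planar semialgebraic set has dimension at most one. If $\dim S\le1$, then $\overline S\setminus S$ is finite.
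- A positive semialgebraic function of $s>0$ is at least $s^k$ near zero, for some $k$.

We also use two theorems of Łojasiewicz [12]. Near a zero of an analytic function $f$, one has $|f|^\theta\le C|\nabla f|$ for some $\theta\in(0,1)$. Moreover, analytic gradient flows on compact manifolds converge.

By the facts above, there is a finite set $F\subset(0,\gamma^*)$ such that, on each component of its complement, the critical values of $V(\gamma,\cdot)$ are analytic semialgebraic functions $v=v_0<v_1<\dots<v_M$. Put $f_j=V-v_j(\gamma)$. Call a nondegenerate compact interval $J\subset(0,\gamma^*)\setminus F$ *regular*.

The next estimate is a form of the strict Thom condition [13]. We give a direct proof.

**Proposition 4.** *After adding finitely many points to $F$, the following holds. For every regular $J$ there are $C,\eta>0$ and $\theta\in(0,1)$ such that, if $\gamma\in J$ and $|f_j|\le\eta$, then*
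$$|\partial_\gamma f_j|\le Cg,\qquad |f_j|^\theta\le Cg. \tag{7}$$

*Proof.* All smooth metrics on $\Omega$ are equivalent, so we may use the Euclidean one. Fix a component $I$ of $(0,\gamma^*)\setminus F$ and write $f=f_j$. For $\gamma\in I$ and $\alpha\ne0$, let
$$h(\gamma,\alpha)=\max\{|\partial_\gamma f|/g:\ U\in\Omega,\ f(\gamma,U)=\alpha\}.$$
Set $h=0$ if this level set is empty or contains a critical point.

Where $h>0$, choose a semialgebraic maximizer $U(\gamma,\alpha)$. Differentiating $f(\gamma,U(\gamma,\alpha))=\alpha$ gives $h\le|\partial_\gamma U|$ for all but finitely many $\gamma$. Each coordinate of $U(\cdot,\alpha)$ is bounded and has a bounded number of monotone pieces. Therefore
$$\int_Ih(\gamma,\alpha)\,d\gamma\le C_0\qquad\text{for all }\alpha\ne0. \tag{8}$$

Let $E_+$ be the semialgebraic set of $\gamma\in I$ such that $h$ is unbounded on every upper half-disc centered at $(\gamma,0)$. Fix $K>0$ and let $S=\{\alpha>0,\ h>K\}$. The boundary of $S$ relative to $I\times(0,\infty)$ has dimension at most one, so its closure meets $I\times\{0\}$ in finitely many points. At any other point of $E_+$, a small half-disc meets $S$ and misses its boundary, and hence lies in $S$. Fatou's lemma and (8) give $K|E_+|\le C_0$. Since $K$ is arbitrary, $E_+$ has measure zero and is therefore finite. The same holds for $\alpha<0$. Add these points to $F$.

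Now let $J$ be regular. By compactness, for small $\eta$ the function $h$ is bounded on $J\times\{0<|\alpha|\le\eta\}$, and these levels contain no critical points. This proves the first inequality where $f\ne0$. A zero of $f$ is either a limit of such points or has a neighborhood on which $f$ vanishes, so the inequality holds there too.

Finally, the Łojasiewicz inequality in the variables $(\gamma,U)$ and compactness give $|f|^\theta\le C(|\partial_\gamma f|+g)$, after decreasing $\eta$. The second inequality now follows from the first. ∎

**Proposition 5.** *Suppose $\gamma(t)$ stays in a regular interval $J$ during a time interval of length at most one. Then the path $(\gamma(t),U(t))$ has length at most $C_J$ on that time interval, uniformly in $\lambda$, $\varepsilon$ and the starting time.*

*Proof.* Since $\dot\gamma$ is bounded, it suffices to bound $\int Rg\,dt$. Let $\zeta(t)=R(t)^{-1/\theta}\le1$, and define
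$$\Psi=\sum_j\int_0^{f_j}(x^2+\zeta^2)^{-\theta/2}\,dx,\qquad \omega_j=(f_j^2+\zeta^2)^{-\theta/2}.$$
Then $|\Psi|\le C$, $|\partial_\zeta\Psi|\le C\zeta^{-\theta}$, and $c\le\omega_j\le R$. Along the flow, $\dot f_j=-Rg^2+\dot\gamma\,\partial_\gamma f_j$.

If $|f_j|>\eta$, then $\omega_j|\dot\gamma\,\partial_\gamma f_j|\le C$. If $|f_j|\le\eta$, then (7) gives
$$|\dot\gamma\,\partial_\gamma f_j|\le Cg\le\tfrac12Rg^2+C/R .$$
In both cases $\omega_j\dot f_j\le-\frac12\omega_jRg^2+C$. Hence
$$\dot\Psi\le-\tfrac12Rg^2\sum_j\omega_j+C+C\zeta^{-\theta}|\dot\zeta| .$$
The function $\zeta$ is monotone and $\theta<1$, so integration gives
$$\int Rg^2\sum_j\omega_j\,dt\le C. \tag{9}$$

Times with $Rg\le1$ contribute at most one to $\int Rg\,dt$. At all other times $g>\zeta^\theta$. If some $|f_j|\le\eta$ at such a time, then $\omega_j^{-1}\le|f_j|^\theta+\zeta^\theta\le Cg$. If not, then $g\ge c$ by compactness. Either way $g\sum_j\omega_j\ge c$, and (9) bounds the remaining contribution. ∎

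### 3.2 Escape from saddle points

For the quantitative estimates we use the following initialization.

**Assumption 2.** The block norms of $B_0$ are fixed. The pair $(\gamma(0),U(0))$ has a bounded density supported on $[\gamma_-,\gamma_+]\times\Omega$, where $[\gamma_-,\gamma_+]$ is regular.

Let $T^*\in(0,\infty]$ be the first time at which $\gamma$ reaches $\gamma^*$.

**Proposition 6.** *Under Assumption 2, fix a regular $J$, a number $\delta>0$ and $\Delta\in(0,1]$. Consider the event that $\gamma\in J$ and $D\ge\delta$ throughout some time interval of length $\Delta$ before $T^*$. For all large $\lambda$, uniformly in $\varepsilon$, this event has probability at most $\exp(-e^{c\lambda})$.*

*Proof.* In the fast time $\tau(t)=\int_0^tR$, the flow has the vector field
$$Y=(-4\gamma\,\partial_\gamma V/R,\ -\operatorname{grad}V).$$
Let $S$ be the compact set on which $\gamma\in J$, $D\ge\delta$ and $g=0$.

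*Few points stay near a saddle.* Take a chart around a point of $S$, and let $P$ be the Jacobian of $(0,-\operatorname{grad}V)$ there. It is block triangular with real spectrum. By Proposition 2, it has a positive eigenvalue. Let $E^+$ and $E^-$ be the spectral subspaces for the positive and nonpositive eigenvalues. Choose $\mu>0$ and an inner product such that these subspaces are orthogonal and
$$\langle Px,x\rangle\ge4\mu|x|^2\ \text{ on }E^+,\qquad\langle Px,x\rangle\le\mu|x|^2\ \text{ on }E^- .$$
On a small ball, $\|\nabla Y-P\|\le\mu$ for all large $R$. If $x=x^++x^-$ is the difference of two trajectories in this ball, then
$$\frac{d}{d\tau}\big(|x^+|^2-|x^-|^2\big)\ge6\mu|x^+|^2-4\mu|x^-|^2\ge4\mu\big(|x^+|^2-|x^-|^2\big).$$
Suppose both trajectories stay in the ball for fast time $T$, and $x^-=0$ initially. Then their initial distance is at most $Ce^{-2\mu T}$. By Fubini's theorem, for any given starting time at which $R$ is large,
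$$\operatorname{vol}\{\text{points that stay in the ball for fast time }T\}\le Ce^{-2\mu T}. \tag{10}$$
Cover $S$ by finitely many such balls, and take the smallest of their constants $\mu$.

*The event forces a stay in one ball.* By compactness there are $\varrho,g_0>0$ with the following property. A path of length at most $\varrho$ lies in one of the balls whenever it contains a point with $\gamma\in J$, $D\ge\delta$ and $g\le g_0$.

Take an integer $K>1+C_J/\varrho$ and put $h=\Delta/K$. A time interval of length $\Delta$ contains at least $K-1$ intervals $[ih,(i+1)h]$ with $i\ge1$. On the event in question, Proposition 5 shows that the path has length at most $\varrho$ on one of them. By (5), on that interval
$$\min g^2\le \frac{C}{he^{2\lambda h}}\le g_0^2$$
for large $\lambda$. So the trajectory stays in one ball during $[ih,(i+1)h]$.

*Such a stay is unlikely.* Its fast duration $T_i=\tau((i+1)h)-\tau(ih)$ satisfies
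$$T_i\ge(e^{2\lambda h}-1)\,\tau(ih),\qquad T_i\ge he^{2\lambda ih}. \tag{11}$$
The divergence of $Y$ is bounded on $[0,\gamma^*]\times\Omega$, uniformly in $R\ge1$. Hence the law of the state at time $ih$, restricted to the event $ih<T^*$, has density at most $Ce^{C\tau(ih)}$. By (10) and (11), for large $\lambda$ the probability is at most
$$C\sum_{i\ge1}e^{C\tau(ih)-2\mu T_i}\le C\sum_{i\ge1}e^{-\mu T_i}\le\exp(-e^{\lambda h}).\qquad∎$$

### 3.3 Convergence under strong decay

**Theorem 7.** *Fix $\delta>0$. Draw $(a(0),B_0)$ from any absolutely continuous distribution with $a(0)^2<\gamma^*$. The probability of the following two statements tends to one as $\lambda\to\infty$, uniformly in $\varepsilon\in(0,1]$.*

1. *As $t\to\infty$, $\ell(X(t))\to0$ and $N(X(t))\to\gamma^*$. Thus the distance from $X(t)$ to the solution set of (1) tends to zero. If the solution is unique, $X(t)$ converges to it.*
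2. *For all $t\ge\delta$,*
$$\ell(X(t))\le\delta+\min\{\ell(X):X\succeq0,\ N(X)\le N(X(t))\}.$$

*Under Assumption 2, there are $\lambda_0,c>0$ such that the failure probability is at most $\exp(-e^{c\lambda})$ for every $\lambda\ge\lambda_0$.*

The first statement has no error term at finite $\lambda$. The decay rate affects only its probability.

*Proof.* We first work under Assumption 2. Let $K$ bound $|\dot\gamma|$ and $|\partial_\gamma V|$ on $[0,\gamma^*]\times\Omega$. The function $v$ is $K$-Lipschitz and $V$ is nonincreasing in time. Hence, before $T^*$,
$$D(t')\le D(t)+K|\gamma(t')-\gamma(t)|\qquad\text{for }t'\ge t. \tag{12}$$

*Step 1: a barrier near $\gamma^*$.* For small $s>0$, the function $v$ is bounded below by a power of $s$. So is $v_1-v$, if $v_1$ exists. Using Proposition 3, we can therefore choose an integer $q\ge2$ such that, for small $s$, the level $D=s^q$ contains no critical point and
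$$D\le s^q\quad\Longrightarrow\quad 4\gamma v/s\le\dot\gamma\le C_1s. \tag{13}$$
The minimum of the squared Euclidean gradient on this level is a positive semialgebraic function of $s$, where we set it to one if the level is empty. So for some $k$ and all small $s$,
$$D=s^q\quad\Longrightarrow\quad g^2\ge s^k. \tag{14}$$
Fix $s_1\in(0,1)$ such that (13) and (14) hold for $0<s\le s_1$. We also require $s_1^q\le\delta$, $\gamma^*-s_1>\gamma_+$, and $F\cap[\gamma^*-s_1,\gamma^*)=\emptyset$.

*Step 2: following the path.* Let $I=[\gamma_-/2,\ \gamma^*-s_1/2]$. By Proposition 3, there is $0<\delta'<(s_1/2)^q$ such that $\dot\gamma\ge c$ whenever $\gamma\in I$ and $D\le\delta'$.

Remove from $I$ the open $\kappa$-neighborhood of $F$. For small $\kappa$, what remains is a union of at most $|F|+1$ regular intervals, one of which contains $[\gamma_--\kappa,\gamma_++\kappa]$. Take $\kappa$ so small that also
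$$K(3|F|+1)\kappa<\delta'/2 ,$$
and let $\Delta=\min(1,\delta,\kappa/K)$. Apply Proposition 6 to each of these intervals, with gap $\delta'/2$. Outside an event of probability $\exp(-e^{c\lambda})$, none of the corresponding events occurs. We assume this from now on.

During $[0,\Delta]$ the gain stays in one of the intervals. Hence $D(t_a)<\delta'/2$ at some time $t_a\le\Delta$. Let $t_b$ be the first later time at which $D=\delta'$ or $s=s_1/2$. On $[t_a,t_b]$ we have $\dot\gamma\ge c$, so $t_b$ is finite.

Suppose $D(t_b)=\delta'$, and let $t'$ be the last earlier time with $D=\delta'/2$. On $[t',t_b]$ the gain is increasing and spends less than time $\Delta$ in each regular interval of our family. Therefore
$$\gamma(t_b)-\gamma(t')\le2\kappa|F|+(|F|+1)K\Delta\le(3|F|+1)\kappa .$$
This contradicts (12). So $s(t_b)=s_1/2$ and $D(t_b)<s(t_b)^q$. The bound $|\dot\gamma|\le K$ also gives $t_b\ge s_1/(2K)$.

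*Step 3: no overshoot.* As long as $D\le s^q$ after $t_b$, (13) shows that $s$ decreases and that
$$s(t)\ge(s_1/2)\,e^{-C_1(t-t_b)}>0 .$$
At a first time with $D=s^q$, (5) and (14) would give
$$\frac{d}{dt}(D-s^q)\le C-e^{2\lambda t_b}(s_1/2)^k\,e^{(2\lambda-kC_1)(t-t_b)} .$$
For large $\lambda$ the right side is negative for all $t\ge t_b$, so no such time exists. Hence $D<s^q$ and $s>0$ for all $t\ge t_b$.

The lower bound in (13) is positive and continuous for $\gamma<\gamma^*$. It follows that $\gamma(t)\to\gamma^*$ and $V\le Cs^2\to0$. Since $X(t)$ is bounded, this proves the first statement. We have also shown that $D\le\delta$ for all $t\ge t_a$, which gives the second by (2).

For a general initialization, condition on the block norms of $B_0$. Almost surely, the conditional law of $(\gamma(0),U(0))$ has a density. Truncate this density and remove a small neighborhood of $F\cup\{0,\gamma^*\}$. Up to arbitrarily small mass, the law is then a finite mixture of laws satisfying Assumption 2. So the conditional failure probability tends to zero, and bounded convergence completes the proof. ∎

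### 3.4 Failure under weak decay

As $\varepsilon\to0$, the normalized weights become infinitely faster than the gain, even when $\lambda=0$. This separation of time scales is not enough. Consider WN with $d=3$, $m\ge4$, and
$$A_1=\begin{pmatrix}2&0&0\\0&-2&0\\0&0&0\end{pmatrix},\qquad A_2=\begin{pmatrix}0&1&0\\1&0&0\\0&0&2\end{pmatrix},\qquad y=(8,3).$$

**Theorem 8.** *For this instance, $\gamma^*=\frac32+2\sqrt3<5$. There is $\lambda_1>0$ such that the following holds for every $\lambda\in[0,\lambda_1]$, every $a(0)\in(0,1)$, and almost every $B_0$ with $\|B_0\|_F=1$. For small $\varepsilon$, the flow converges to an interpolant $X_\varepsilon$, and*
$$\liminf_{\varepsilon\to0}\ \operatorname{tr}X_\varepsilon\ge5 .$$

*Proof.* Put $p=(Z_{11}-Z_{22},\,2Z_{12})$ and $w=Z_{33}$. On $\mathcal C$ these variables range over $w\ge0$, $|p|\le1-w$, and $\mathcal AZ=(2p_1,\ p_2+2w)$. The least trace of an interpolant with $X_{33}=x$ is therefore
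$$x+\sqrt{16+(3-2x)^2}. \tag{15}$$
This equals $5$ at $x=0$, and its minimum over $x\ge0$ is $\frac32+2\sqrt3$.

Let $r$ be the residual, $H=r_1A_1+r_2A_2$, $h=(2r_1,r_2)$ and $\beta=\langle H,Z\rangle$. The matrix $H$ is block diagonal. Its upper block has eigenvalues $\pm|h|$, and $H_{33}=2h_2$. Equation (4) becomes
$$\dot\gamma=4\gamma\beta,\qquad\dot U=2\gamma R(H-\beta I)U,\qquad\dot w=4\gamma R(2h_2-\beta)w. \tag{16}$$

*The path on the face $w=0$.* For $0<\gamma<5$, let $\beta_\gamma>0$ be the unique number for which
$$p^\gamma=\Big(\frac4{\gamma+\beta_\gamma/4},\ \frac3{\gamma+\beta_\gamma}\Big)$$
is a unit vector. At the corresponding point $Z_\gamma$ of the face, $h=\beta_\gamma p^\gamma$. So $Z_\gamma$ is the unique minimizer of $\ell(\gamma\,\cdot)$ on the face. Denote its value by $v^0(\gamma)$.

From $p_2^\gamma/p_1^\gamma\le3/4$ we get $p_2^\gamma\le3/5$ and $\beta_\gamma\le4(5-\gamma)$. From $p_1^\gamma\le1$ we get $p_2^\gamma\le3/(16-3\gamma)$. Thus $\varphi(\gamma)=2p_2^\gamma-1$ is at most $-2/5$ on $(0,2]$, at most $-1/7$ on $(0,3]$, and at most $1/5$ everywhere. Consequently
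$$\int_1^\gamma\varphi\le-\tfrac17\qquad\text{for }2\le\gamma<5. \tag{17}$$
Where $\varphi<0$, the number $\beta_\gamma$ is the simple top eigenvalue of $H$. There $Z_\gamma$ is the unique minimizer over all of $\mathcal C$.

*A tube around this path.* Let $\gamma_0=a(0)^2$ and $\gamma_1=5-10^{-5}$. Define the tube by
$$\gamma_0/2\le\gamma\le\gamma_1,\qquad V-v^0(\gamma)\le\delta,\qquad w\le w_0 .$$
As $\delta,w_0\to0$, compactness shows that $Z$ becomes uniformly close to $Z_\gamma$ on the tube. Fix $\delta$ and $w_0$ so that, on the tube,
$$\beta\ge\beta_\gamma/2,\qquad|r|\le2\beta_\gamma,\qquad|2h_2/\beta-1-\varphi(\gamma)|\le1/200 .$$
A critical point in the tube with $w=0$ has $\beta=|h|$, and so is optimal on the face. After decreasing $w_0$, we therefore have $g\ge c$ on the wall $V-v^0=\delta$. For small $\varepsilon$, (5) prevents an exit through this wall.

In the time $t/\varepsilon^2$, the dynamics converges on bounded intervals, as $\varepsilon\to0$, to the gradient flow of $V(\gamma_0,\cdot)$. That flow converges to a critical point. The argument for (10), with the gain frozen, shows that the starting points attracted to strict saddles form a null set. By Proposition 2, almost every trajectory of the frozen flow has $Z\to Z_{\gamma_0}$. So for small $\varepsilon$, the true trajectory enters the interior of the tube while $\gamma<1$.

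*The third coordinate stays small.* In the tube, $\gamma$ increases and
$$\frac{d\log w}{d\gamma}=R\,(2h_2/\beta-1).$$
In particular, $w$ decreases until $\gamma=2$. Let $R_1\ge\varepsilon^{-2}$ be the value of $R$ when $\gamma=1$. The time spent in the tube after that moment is bounded by an absolute constant, since $\dot\gamma\ge2\beta_\gamma$. Choose $\lambda_1\le1/2$ so that $R$ grows by a factor of at most $1+1/400$ over this time. Then the derivative above is within $R_1/100$ of $R_1\varphi$. By (17),
$$\log w\le-R_1/10\qquad\text{for }2\le\gamma\le\gamma_1 .$$
For small $\varepsilon$, the trajectory therefore leaves the tube through $\gamma=\gamma_1$. At the exit time $T$, we have $|r(T)|\le8\cdot10^{-5}$.

*The final phase.* After $T$, as long as $1\le\gamma\le6$ and $w\le1/2$,
$$\dot V=-4\gamma\beta^2-4\gamma^2R\,\|(H-\beta I)U\|_F^2\le-4\|HU\|_F^2\le-4(1-w)|h|^2\le-4V .$$
Thus $|r(t)|\le|r(T)|e^{-2(t-T)}$. Both $|\beta|$ and $|2h_2|$ are at most $2|r|$. By (16), $\gamma$ moves by at most $24|r(T)|$, and $\log w$ increases by at most $96R(T)|r(T)|<R_1/20$.

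The two conditions therefore hold forever, and $w\le e^{-1/(20\varepsilon^2)}$ for all $t\ge T$. Since $R|r|$ is integrable, $(\gamma,U)$ converges. The limit is an interpolant with $X_{33}\le6e^{-1/(20\varepsilon^2)}$, and (15) finishes the proof. ∎

## 4 Discussion

### 4.1 Normalization and the choice of norm

A rectangular matrix $M$ is handled by making it the off-diagonal block of $X$ and measuring only that block. For $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$, the standard semidefinite representations [14] give
$$\min\operatorname{tr}(\Sigma X)=2\|\Sigma_1^{1/2}M\Sigma_2^{1/2}\|_*,\qquad\min\max_iX_{ii}=\|M\|_{\max},$$
where the minima are over $X\succeq0$ with off-diagonal block $M$.

Theorem 7 thus shows that a cosine-similarity model with a trainable scale minimizes the max-norm. In matrix completion, let $\Sigma$ be the second moment of the one-hot row and column inputs, with every row and column observed at least once. Then BN minimizes the frequency-weighted trace norm, which was introduced in [15] as an explicit correction for non-uniform sampling.

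Exact recovery guarantees for (1) also transfer to the flow. For example, let $M$ be a $k\times k$ matrix of rank $r$ and standard incoherence $\mu$. Suppose each entry is observed independently with probability at least $C\mu r\log^2k/k$. Then, with high probability, $M$ is the unique completion of minimum nuclear norm [16]. By Theorem 7, the WN flow of width $m>2k$ with large enough $\lambda$ recovers $M$ exactly, with high probability. The sample size is linear in the rank and does not depend on the condition number.

### 4.2 Weight decay and speed

The penalty $\frac\lambda2\|B\|_F^2$ has infimum zero over the representations of every matrix that the model can express. It therefore prefers no interpolant to another. It can even be removed: for $\varepsilon=1$, in the time $\tau$, (4) is a unit-speed gradient flow on $\Omega$ in which the gain has learning rate $1/(1+2\lambda\tau)$.

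The role of the decay is visible in (11). With strong decay, a short time interval contains far more fast time than the entire past, so a new instability overcomes all earlier contraction. At constant speed, contraction and later expansion are multiplied by the same factor. In Theorem 8 the third coordinate becomes useful before the data are fitted, but it does not grow back in time. This is an instance of delayed loss of stability [17].

### 4.3 Limits of the result

The threshold $\lambda_0$ depends on the instance and is not explicit, so we claim no bound on running time. The results concern gradient flow, a single shared gain, and width $m>d$. They do not cover gradient descent with a fixed step, where discretization changes the norms of the weights [7]. When (1) has several solutions, we prove convergence to the solution set and not to a single point.

## 5 Related work

For unnormalized factorizations, the nuclear norm conjecture and its commuting case are due to [1]. Recovery under restricted isometry was proved in [2, 3], and the general conjecture was refuted in [4]. A nuclear norm bias can be obtained by other means. These include mirror descent on $X$ with vanishing initialization [18] and an explicit penalty sent to zero, as discussed in [19]. Label noise leads to a weighted nuclear norm through sharpness reduction [20]. Theorem 7 uses noiseless dynamics and is exact at finite values of all hyperparameters.

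The closest works are [5] and [6]. The idea that a slow gain, kept below its optimal value, gives the direction time to find the minimum norm solution appears in [5] for linear regression. For simultaneous gradient flow, both papers obtain approximate minimizers. Linear convergence for a polar form of WN in matrix sensing was proved in [21] under restricted isometry. Poggio and Liao [22] argued that normalization, weight decay and a small initial scale favor minimum norm solutions under the square loss. Theorems 7 and 8 establish a precise version of this principle for general measurements, and show that the decay cannot be dropped.

The Riemannian description of normalization, and the link between the norm of a neuron and its speed, come from [7]. Finding the first zero of the value function (2) is the basis of level-set methods in convex optimization [23]. Avoidance of strict saddles is classical for a fixed objective [24]. Proposition 6 gives a quantitative version for an objective that moves during training.

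## 6 Conclusion

We studied normalized matrix factorizations as Riemannian gradient flows coupled to a scalar gain. Under strong decay of the normalized weights, the flow follows the regularization path and approaches the exact minimum norm interpolants, for arbitrary measurements. The normalization determines the norm. Under weak decay the flow can select a different interpolant, even as the initial weights tend to zero. Effective bounds on the decay threshold and a discrete-time analysis remain open.
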